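# Hawkes process with a diffusion covariate recorded only at event times: self-excitation as a substitute for tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hawkes process with a diffusion-driven baseline, the likelihood depends on the whole trajectory of the covariate. We ask whether this trajectory is needed, or whether its values at the event times are enough. These values form a biased sample, in which a high baseline is confounded with a slow motion. We show that excitation removes the difficulty. For $s$-Hölder baselines and an $m$-dimensional covariate, the minimax rate over $[0,T]$ is $\min\{(|\alpha|^2T)^{-s/(2s+m)},\,T^{-s/(2s+m+2)}\}$, where $|\alpha|$ is the largest excitation amplitude in the network. A single connection of fixed strength therefore allows every baseline to be estimated at the same rate as under continuous tracking. The rate is attained without knowledge of the drift, the diffusion coefficient or the kernel parameters.

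*Keywords:* Hawkes process with covariate, Stochastic baseline, Endogenous sampling, Identifiability, Minimax rate

## 1. Introduction

In many event-driven systems, the state of the environment is logged only when an event occurs. A user is located when posting a message, and an animal is located when it calls. Such events depend on the location, and they also come in bursts. Sadeler Perrin, Bonnet, Dion-Blanc and Samson [1] introduced a model with both features, motivated by hippocampal place cells. A covariate solves

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\tag{1}$$

and a point process $N=(N_1,\dots,N_d)$ has intensity

$$\lambda_i(t)=g_i(X(t))+\sum_{j=1}^d\int_{(0,t)}\alpha_{ij}e^{-\beta_{ij}(t-u)}\,dN_j(u).\tag{2}$$

Their inference uses the entire path of $X$. Our question is how accurately the baselines $g_i$ can be recovered when $X$ is seen only at the events of $N$, and whether the excitation helps or hinders.

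When $X$ is tracked continuously, a known excitation cannot help. The data can be simulated from those of the model with $\alpha=0$ by adding offspring [2], and this requires no knowledge of $g$.

Without tracking, the situation is reversed. Spontaneous events sample the covariate with the bias $g_i$, whereas triggered events occur at a rate that does not depend on the current position. The latter can therefore serve as controls. The events are not labelled, but the proportion of triggered ones varies with the recent history, and this turns out to be sufficient.

### State of the Art

With a fully observed covariate, [1] develops parametric likelihood inference for (1)–(2). A Bayesian treatment of covariate-driven Hawkes processes is given in [3], and [4] obtains nonparametric rates for covariate-driven Poisson processes. At the other extreme, [5] studies the identification of excitation when the covariate is never observed.

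For Markov processes sampled at a state-dependent Poisson rate, Duffie and Glynn [6] construct parametric moment estimators. Nonparametric rates for the coefficients of a scalar diffusion are known for equidistant sampling [7] and for random sampling independent of the diffusion [8]. In these works the sampling is not self-exciting.

When a covariate is only partly observed, the usual remedy is to measure it at additional, labelled times [9, 10]. No such times are available here. Our argument is closer to the identification of a mixture through a variable that shifts its weights but not its components [11]. To our knowledge, the use of excitation for this purpose, and its effect on the minimax rate, have not been studied.

### Contribution and paper organization

- We give exact formulas that recover all the baselines from the recorded sequence as soon as one $\alpha_{ij}$ is positive. They do not involve $b$ or $\sigma$.
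- We construct an estimator that attains the continuous-tracking rate for every fixed $\alpha\ne0$, with all $2d^2$ kernel parameters unknown.
- We determine how much excitation is needed. The effective duration of the experiment is $|\alpha|^2T$, and excitation starts to improve the rate at $|\alpha|\asymp T^{-1/(2s+m+2)}$. The upper and lower bounds match, with no logarithmic factor.

Section 2 describes the model and the recorded sequence. Section 3 contains the identification formulas, and Section 4 the estimator and the main theorems. The longer proofs are in the appendices.

## 2. Hawkes process with a covariate recorded at event times

### 2.1. Notation

The covariate lives on the torus $\mathbb T=\mathbb R^m/\mathbb Z^m$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb T)$, and $\|\cdot\|_{C^s}$ for the Hölder norm, taken entrywise for vectors and matrices. For a function or a finite measure, $\Pi_J$ denotes its Fourier series truncated to the frequencies $|k|\le J$.

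Let $T_1<T_2<\cdots$ be the event times, with $T_0=0$. Let $K_n$ be the component that jumps at $T_n$, and set

$$\Delta_n=T_n-T_{n-1},\qquad X_n=X(T_n),\qquad O_n=(\Delta_n,K_n,X_n).$$

The data are the $O_n$ with $T_n\le T$. We put $\theta=(\alpha,\beta)$ and $|\alpha|=\max_{i,j}\alpha_{ij}$.

### 2.2. Model description

Conditionally on $X$, the process $N$ is the Hawkes process (2) with empty initial history. The law of $X(0)$ is arbitrary. Fix a non-integer $s>2$ and a constant $R>1$.

**Assumption 2.1** (Covariate). With $a=\sigma\sigma^\top/2$, we have $\|a\|_{C^s}\le R$, $\|b\|_{C^{s-1}}\le R$ and $a\ge R^{-1}\mathrm{Id}$.

**Assumption 2.2** (Baselines). For all $i$, $\|g_i\|_{C^s}\le R$ and $g_i\ge1/R$.

**Assumption 2.3** (Kernel). The parameter $\theta$ belongs to $\Theta=[0,R]^{d^2}\times[1/R,R]^{d^2}$, and the spectral radius of $(\alpha_{ij}/\beta_{ij})$ is at most $1-1/R$.

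These assumptions are in force throughout. Constants $c,C>0$ depend only on $(s,R,m,d)$, so in particular they are uniform as $\alpha\to0$. We write $V_T=O_P(v_T)$ when

$$\lim_{A\to\infty}\limsup_{T\to\infty}\ \sup\ \mathbb P(|V_T|>Av_T)=0,$$

where the supremum is over all models satisfying the assumptions.

### 2.3. Law of the recorded sequence

Let $p_t(x,y)$ be the kernel of the killed semigroup

$$P_tf(x)=\mathbb E_x\Big[f(X(t))\exp\Big(-\sum_i\int_0^tg_i(X(u))\,du\Big)\Big],$$

and let $q_t(x,y)=p_t(x,y)/P_t1(x)$ be its normalized version. For $\gamma\in[1/R,R]$, define

$$Z_{n,j}(\gamma)=\sum_{n'\le n}\mathbf 1_{\{K_{n'}=j\}}e^{-\gamma(T_n-T_{n'})},\qquad \bar Z_n=\sum_{n'\le n}e^{-(T_n-T_{n'})/(2R)},$$

$$Y_{n,i}(t)=\sum_j\alpha_{ij}e^{-\beta_{ij}t}Z_{n,j}(\beta_{ij}),\qquad E_n(t)=\exp\Big(-\sum_i\int_0^tY_{n,i}(u)\,du\Big).$$

These quantities satisfy

$$Z_{n,j}+|\partial_\gamma Z_{n,j}|\le C\bar Z_n,\quad Y_{n,i}\le C|\alpha|\bar Z_n,\quad e^{-C\bar Z_n}\le E_n\le1,\quad \bar Z_{n+1}\le1+\bar Z_n.\tag{3}$$

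**Proposition 2.4.** Given the record up to event $n$, the probability that $\Delta_{n+1}>t$ is $E_n(t)P_t1(X_n)$, and $O_{n+1}$ has density

$$(t,i,y)\longmapsto E_n(t)\,\big(g_i(y)+Y_{n,i}(t)\big)\,p_t(X_n,y).\tag{4}$$

*Proof.* Given the past and the whole path of $X$, the hazard of type $i$ at time $T_n+t$ is $g_i(X(T_n+t))+Y_{n,i}(t)$. Average over the path after $T_n$, using the strong Markov property. ∎

**Proposition 2.5** (Stationarity and mixing). There is a stationary sequence $(O_n)_{n\in\mathbb Z}$ satisfying (4) whose absolute regularity coefficients at lag $\ell$ are at most $Ce^{-c\ell}$. From index $n$ onwards, the actual record is within total variation distance $Ce^{-cn}$ of this sequence. For both sequences and all $p\ge1$,

$$\sup_n\big\|e^{-(T_n-T_{n-\ell})/(2R)}\big\|_{L^p(\mathbb P)}\le Ce^{-c\sqrt\ell/p}.\tag{5}$$

In particular, all moments of $\bar Z_n$ are uniformly bounded.

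The proof is in Appendix A.

## 3. Identification through excitation

In this section we work with the stationary sequence.

### 3.1. Isolated events and pairs

We compare what follows an isolated event with what follows a pair of events. For a constant $L$ fixed in Proposition 3.2, consider the patterns

$$\mathcal C_{n,0}=\{K_n=1,\ \Delta_n\in[L,L+1]\},$$

$$\mathcal C_{n,j}=\{K_n=1,\ \Delta_n\in[1,2],\ K_{n-1}=j,\ \Delta_{n-1}\in[L,L+1]\},\qquad 1\le j\le d.$$

For $0\le j\le d$ and $1\le l\le d$, define densities in $x$ by

$$F_j(t,x)\,dx=\mathbb P(\mathcal C_{0,j},\ X_0\in dx,\ \Delta_1>t),$$

$$G^\gamma_{jl}(t,x)\,dx=e^{-\gamma t}\,\mathbb E[Z_{0,l}(\gamma);\ \mathcal C_{0,j},\ X_0\in dx,\ \Delta_1>t].$$

For a candidate parameter $\theta'\in\Theta$, put $H^{\theta'}_{ji}=\sum_l\alpha'_{il}G^{\beta'_{il}}_{jl}$, and write $H_{ji}=H^\theta_{ji}$.

Let $\mu_{ji}(t,x,y)$ be the density of $(\Delta_1,X_0,X_1)$ on the event $\mathcal C_{0,j}\cap\{K_1=i\}$. Proposition 2.4 gives

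$$\mu_{ji}(t,x,y)=\big(g_i(y)F_j(t,x)+H_{ji}(t,x)\big)\,q_t(x,y).\tag{6}$$

The unknown kernel $q_t$ is the same for all patterns. This is the fact we exploit.

### 3.2. Identification formulas

For a weight $v$ on $[0,4]\times\mathbb T$, write

$$\mu_{ji}[v](y)=\int_0^4\!\!\int_{\mathbb T} v(t,x)\,\mu_{ji}(t,x,y)\,dx\,dt.$$

We use the time windows $I_1=[0,1]$ and $I_2=[3,4]$. For $j\ge1$ and $w\in\{1,2\}$, set

$$\begin{aligned}
\kappa^w_{ji}&=\mu_{ji}[F_0\mathbf 1_{I_w}]-\mu_{0i}[F_j\mathbf 1_{I_w}], &\kappa_{ji}&=\kappa^1_{ji},\\
B_{jii'}&=\mu_{0i'}[H_{ji}\mathbf 1_{I_1}]-\mu_{ji'}[H_{0i}\mathbf 1_{I_1}],\qquad &A_{jii'}&=B_{jii'}+B_{ji'i},
\end{aligned}\tag{7}$$

and

$$\Psi^w_{ji}(\theta')=\int_{I_w}\int_{\mathbb T}\big(F_0H^{\theta'}_{ji}-F_jH^{\theta'}_{0i}\big)\,dx\,dt.\tag{8}$$

**Proposition 3.1** (Identification). With $D_{ji}=F_0H_{ji}-F_jH_{0i}$, we have

$$\kappa^w_{ji}(y)=\int_{I_w}\int_{\mathbb T} D_{ji}(t,x)\,q_t(x,y)\,dx\,dt,$$

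$$\int_{\mathbb T}\kappa^w_{ji}=\Psi^w_{ji}(\theta),\qquad A_{jii'}=g_i\,\kappa_{ji'}+g_{i'}\,\kappa_{ji}.\tag{9}$$

*Proof.* By (6), $F_0\mu_{ji}-F_j\mu_{0i}=D_{ji}q_t$. Since $q_t(x,\cdot)$ has mass one, the first two identities follow. Moreover,

$$H_{ji}\mu_{0i'}-H_{0i}\mu_{ji'}=g_{i'}(y)D_{ji}\,q_t+(H_{ji}H_{0i'}-H_{0i}H_{ji'})\,q_t,$$

and the last term is antisymmetric in $(i,i')$. ∎

If one function $\kappa_{ji}$ is positive, then $g_i=A_{jii}/(2\kappa_{ji})$, and (9) gives every other baseline. The next proposition provides this positivity and shows that (9) also determines the kernel. Since $\beta_{ij}$ is irrelevant when $\alpha_{ij}=0$, we measure kernel errors by

$$\mathfrak d(\theta',\theta)=\sum_{i,j}\big(|\alpha'_{ij}-\alpha_{ij}|+\alpha_{ij}|\beta'_{ij}-\beta_{ij}|\big).$$

**Proposition 3.2** (Non-degeneracy). There is $L=L(s,R,m,d)$ such that the following hold.

1. For $t\le4$, we have $F_j\ge c$, and $F_j$, $G^\gamma_{jl}$, $\partial_\gamma G^\gamma_{jl}$ are bounded in $C^s(\mathbb T)$. The functions $F_j/P_t1$ and $G^\gamma_{jl}/P_t1$ have bounded $t$-derivatives of every order.
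2. For all $\theta'\in\Theta$, $\ \mathfrak d(\theta',\theta)\le C\sum_{j,i,w}|\Psi^w_{ji}(\theta')-\Psi^w_{ji}(\theta)|$.
3. We have $\|\kappa_{ji}\|_{C^s}\le C|\alpha|$. If $\alpha_{ij}\ge|\alpha|/2$, then $\kappa_{ji}\ge c|\alpha|$ on $\mathbb T$.

The proof is in Appendix B.

## 4. Minimax estimation of the baselines

### 4.1. Construction of the estimator

Set

$$\nu=\lfloor T/(20R)\rfloor,\qquad J=\nu^{1/(2s+m+2)},\qquad \mathcal B_r=\{(3r-1)\nu+1,\dots,3r\nu\}\quad(r=1,2,3).$$

If fewer than $10\nu$ events are recorded, the estimators are given arbitrary values. We write $[u/v]$ for $u/v$ projected onto $[0,R]$ when $v>0$, and for $0$ otherwise.

**Step 1: weights.** Let

$$\hat F_j(t,\cdot)=\Pi_J\Big(\frac1\nu\sum_{n\in\mathcal B_1}\mathbf 1_{\mathcal C_{n,j}}\mathbf 1_{\{\Delta_{n+1}>t\}}\,\delta_{X_n}\Big).$$

Define $\hat G^\gamma_{jl}$ in the same way with the additional factor $e^{-\gamma t}Z_{n,l}(\gamma)$, the sum defining $Z_{n,l}$ being restricted to $n'\ge n-\nu$. Substitution gives $\hat H^{\theta'}_{ji}$ and $\hat\Psi^w_{ji}(\theta')$. The empirical version of $\mu_{ji}[v]$ on block $r$ is the measure

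$$\hat\mu^{(r)}_{ji}[v]=\frac1\nu\sum_{n\in\mathcal B_r}v(\Delta_{n+1},X_n)\,\mathbf 1_{\mathcal C_{n,j}}\mathbf 1_{\{K_{n+1}=i\}}\,\delta_{X_{n+1}},$$

where $v(t,\cdot)=0$ for $t>4$.

**Step 2: kernel.** Let $\hat\psi^w_{ji}$ be the total mass of $\hat\mu^{(2)}_{ji}[\hat F_0\mathbf 1_{I_w}]-\hat\mu^{(2)}_{0i}[\hat F_j\mathbf 1_{I_w}]$. Choose

$$\hat\theta\in\arg\min_{\theta'\in\Theta}\sum_{j,i,w}\big|\hat\psi^w_{ji}-\hat\Psi^w_{ji}(\theta')\big|,$$

and put $\hat H_{ji}=\hat H^{\hat\theta}_{ji}$.

**Step 3a: baselines when $|\hat\alpha|\ge1/J$.** Let $\hat\alpha_{i_*j}$ be a largest entry of $\hat\alpha$, and let $\hat J=(|\hat\alpha|^2\nu)^{1/(2s+m)}$. Define $\hat\kappa_{ji}$ and $\hat A_{jii'}$ by substituting $\hat F,\hat H,\hat\mu^{(3)}$ in (7) and applying $\Pi_{\hat J}$. Then set

$$\hat g_{i_*}=\Big[\frac{\hat A_{ji_*i_*}}{2\hat\kappa_{ji_*}}\Big],\qquad \hat g_i=\Big[\frac{\hat A_{jii_*}-\hat g_{i_*}\hat\kappa_{ji}}{\hat\kappa_{ji_*}}\Big]\quad(i\ne i_*).$$

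**Step 3b: baselines when $|\hat\alpha|<1/J$.** The excitation is then too weak to be used, and we estimate the hazard just after an event with an ordinary boundary kernel. Take a bounded function $U$ supported in $[0,1]$ with $\int U=1$ and $\int u^\ell U(u)\,du=0$ for $1\le\ell<s/2$. Set

$$\hat f_i=\Pi_J\Big(\frac1\nu\sum_{n\in\mathcal B_3}J^2U(J^2\Delta_{n+1})\,\mathbf 1_{\mathcal C_{n,0}}\mathbf 1_{\{K_{n+1}=i\}}\,\delta_{X_n}\Big),\qquad \hat g_i=\Big[\frac{\hat f_i-\hat H_{0i}(0,\cdot)}{\hat F_0(0,\cdot)}\Big].$$

### 4.2. Asymptotic behavior and optimality

Define

$$r_T(\alpha)=\min\Big\{(|\alpha|^2T)^{-\frac s{2s+m}},\ T^{-\frac s{2s+m+2}}\Big\}.$$

**Theorem 4.1** (Upper bound). Under Assumptions 2.1–2.3,

$$\max_i\|\hat g_i-g_i\|_2=O_P\big(r_T(\alpha)\big),\qquad \mathfrak d(\hat\theta,\theta)=O_P\Big(T^{-\frac{s+1}{2s+m+2}}\Big).$$

**Theorem 4.2** (Lower bound). There are constants $c,T_*>0$ such that, for every $\theta$ satisfying Assumption 2.3, every $i$ and every $T\ge T_*$,

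$$\inf_{\tilde g}\ \sup\ \mathbb P\big(\|\tilde g-g_i\|_2\ge c\,r_T(\alpha)\big)\ge\frac12.$$

The supremum is over the models with kernel parameter $\theta$, and the infimum is over all estimators, which may depend on $\theta$. If the estimators may also use the whole path $(X(t))_{t\le T}$, the same bound holds with $T^{-s/(2s+m)}$ in place of $r_T(\alpha)$.

Together, the two theorems answer the question of the introduction.

**Corollary 4.3.** For every fixed $\alpha\ne0$, the minimax rate for each baseline is $T^{-s/(2s+m)}$, whether the covariate is tracked continuously or recorded only at the events.

This includes the components that neither send nor receive any excitation. The improvement is not explained by the larger number of events, since multiplying $T$ by a constant does not change a rate.

**Sketch of proof.** The functions $\kappa_{ji}$ and $A_{jii'}$ have size $|\alpha|$ and are estimated with noise of order $T^{-1/2}$ per Fourier coefficient. This explains the effective duration $|\alpha|^2T$. The difficulty is that the error in the weights must also be small relative to $|\alpha|$, and their $L^2$ error is too large for this. However, that error passes through the semigroup, so only its $H^{-1}$ norm matters.

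For the lower bound, we slow down the diffusion and lower all the baselines by a common factor $\rho(x)$. If $\rho-1$ has amplitude $\delta$ and frequency $M$, each event carries information at most of order $\delta^2(M^{-2}+|\alpha|^2)$. The complete proofs are in Appendices C and D.

### 4.3. Discussion of the assumptions

*The covariate.* Proposition 3.1 uses only the Markov property and the existence of transition densities. Ellipticity and compactness provide the quantitative bounds, and reversibility is never needed. The lower bound varies $\sigma$, so it does not apply to a submodel with a known diffusion coefficient.

*The tuning.* The estimator adapts to $\theta$, but it uses $s$ and $R$. The patterns $\mathcal C_{n,j}$ were chosen to make the contrasts provably non-degenerate. They retain only a fraction of the events, which affects the constants but not the rate.

## 5. Conclusion and discussion

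In the diffusion-driven Hawkes model, one excitatory connection makes the trajectory of the covariate unnecessary as far as nonparametric rates are concerned. The benefit appears once the strongest connection exceeds the order $T^{-1/(2s+m+2)}$, and it is then described exactly by the effective duration $|\alpha|^2T$.

We have not treated unbounded state spaces or hypoelliptic covariates, such as the Kramers oscillator simulated in [1]. Another open problem is the efficient use of all the events in parametric models, where the cost of not tracking would be measured by a constant.

## Appendix A. Notation and technical results

For functions on $[0,4]\times\mathbb T$, let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(-1)}$ be the norms of $L^2([0,4];L^2)$ and $L^2([0,4];H^{-1})$. The adjoint of $P_t$ in $L^2(\mathbb T)$ is denoted by $P_t^*$.

### A.1. Parabolic estimates

**Lemma A.1.**

1. For $t\ge1$: $\ p_t\ge ce^{-Ct}$, $\ \|p_t(x,\cdot)\|_{C^s}\le C$, and $p_t(x,y)\le Cp_t(x',y)$ for all $x,x',y$.
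2. For $t\le4$, the operators $P_t$ and $P_t^*$ are uniformly bounded on $C^s$, and $P_t1,P_t^*1\ge c$. The map $t\mapsto P_tf(x)$ has $C^{s/2}[0,4]$ norm at most $C\|f\|_{C^s}$.
3. $\big\|\int_0^4P_t^*v(t,\cdot)\,dt\big\|_2\le C\|v\|_{(-1)}$.

*Proof.* The generator of $P_t$ and its adjoint are uniformly elliptic, with coefficients bounded in $C^{s-2}$. Schauder's estimate for the Cauchy problem [13, Theorem IV.5.1] bounds the $C^{s,s/2}$ norm of a solution by the $C^s$ norm of its initial value. With the maximum principle, this gives point 2.

Aronson's bounds [12] give $c\le p_t\le C$ for $t\in[1/2,1]$. Interior Schauder estimates for the forward equation [13, Theorem IV.10.1] then give $\|p_1(x,\cdot)\|_{C^s}\le C$. Point 1 follows from $P_t=P_{t-1}P_1=P_1P_{t-1}$.

Finally, integration by parts gives $\frac d{dt}\|P_tf\|_2^2\le-c\|\nabla P_tf\|_2^2+C\|P_tf\|_2^2$. Hence $\int_0^4\|P_tf\|_{H^1}^2\,dt\le C\|f\|_2^2$, and point 3 is the dual statement. ∎

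### A.2. Proof of Proposition 2.5

We use the cluster representation [2]. Immigrants of type $i$ arrive at rate $g_i(X(t))$. Each event of type $j$ has a Poisson$(\alpha_{ij}/\beta_{ij})$ number of children of type $i$, born after independent exponential delays of rate $\beta_{ij}$.

Let $Q_{n,ij}$ count the children of this kind that are still pending just after $T_n$, and let $|Q_n|$ be their total number. Since the delays are memoryless, $\xi_n=(O_n,Q_n)$ is a Markov chain. Denote its kernel by $\mathcal P$.

*Lyapunov condition.* The mean cluster sizes solve $h_j=1+\sum_ih_i\alpha_{ij}/\beta_{ij}$. They satisfy $1\le h_j\le C$, by Assumption 2.3 and compactness. Put $V=\exp(\varepsilon\sum_{ij}h_iQ_{ij})$.

When a pending child is born, $\sum h_iQ_{ij}$ changes by a variable with mean $-1$ and uniformly bounded exponential moments. For a small constant $\varepsilon$, the function $V$ is then multiplied on average by at most $1-\varepsilon/2$. The next event is an immigrant with probability at most $C/|Q|$, and in that case the mean factor is at most $C$. It follows that $\mathcal PV\le(1-\varepsilon/4)V+C$. By iteration,

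$$\mathcal P^\ell V\le(1-\varepsilon/4)V+C'\quad\text{for all }\ell\ge1.$$

*Minorization.* Fix an integer $\ell_0$ and start from $|Q|\le\ell_0$. With probability bounded below, the pending children are born before the next immigrant and the next $\ell_0+1$ events are childless. By Lemma A.1(1), the last of these events then has a density bounded below on $[1,2]\times\{1,\dots,d\}\times\mathbb T$. Thus $\mathcal P^{\ell_0+1}$ satisfies a uniform minorization on $\{|Q|\le\ell_0\}$.

Choose $\ell_0$ so that this set contains $\{V\le9C'/\varepsilon\}$. Harris' theorem [14, Theorem 1.2] turns these two conditions into geometric convergence in the $V$-weighted total variation norm, with constants depending only on those above. This gives the stationary sequence, the mixing and total variation statements, and $\sup_n\mathbb EV(\xi_n)\le C$.

*Proof of (5).* After $T_n$, the total hazard given $X$ and $Q_n$ is at most $C(1+|Q_n|)$. The integrated hazards between successive events are independent standard exponential variables. Outside an event of probability $Ce^{-c\sqrt\ell}$, the sum of $\ell$ successive ones exceeds $\ell/2$ and the corresponding $|Q_{n'}|$ are all below $\sqrt\ell$. In that case $T_n-T_{n-\ell}\ge c\sqrt\ell$, which proves (5).

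*Formula (4) in the stationary regime.* Couple the two sequences so that they agree from index $n/2$ onwards with probability tending to one. By (5), the difference between their variables $Z_{n,j}(\beta_{ij})$ tends to zero in probability. By Scheffé's lemma, the density (4) is continuous in these variables for the $L^1$ norm. Test (4) against bounded functions of $O_{n-\ell},\dots,O_{n+1}$ and let $n\to\infty$. ∎

### A.3. Variance bounds

**Lemma A.2.** Under the stationary law, the following hold.

1. If $\Phi_n$ is a fixed function of $\xi_{n-\ell-1},\dots,\xi_{n+1}$, its average over $\nu$ consecutive indices has variance at most $C(\ell+1)\|\Phi_0\|^2_{L^4(\mathbb P)}/\nu$.
2. For deterministic $v$, the measure $\hat\mu^{(r)}_{ji}[v]$ has mean density $\mu_{ji}[v]$, and each of its Fourier coefficients has variance at most $C\|v\|_{(0)}^2/\nu$.
3. $\|\mu_{ji}[v]\|_2\le C\|v\|_{(-1)}$.

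*Proof.* Davydov's inequality [15] bounds a covariance by a constant times the product of the $L^4$ norms and the square root of the mixing coefficient. This gives point 1.

For point 2, let $\Phi_n$ be the $n$-th summand of a Fourier coefficient. It is a function of $O_{n-1},O_n,O_{n+1}$. Given $\xi_{n-1}$, the density of $O_n$ on $\{\Delta_n\ge1\}$ is at most $C(1+|Q_{n-1}|)$, by Lemma A.1(1). Given $\xi_n$, the density of $\Delta_{n+1}$ is at most $C(1+|Q_n|)$. Each step adds to $|Q|$ at most a conditionally Poisson variable with bounded mean. Therefore

$$\mathbb E\big[|\Phi_n|^2\mid\xi_{n-2}\big]\le C(1+|Q_{n-2}|)^2\|v\|_{(0)}^2.$$

The variables $\Phi_n-\mathbb E[\Phi_n\mid\xi_{n-2}]$ have variance at most $C\|v\|^2_{(0)}$ and are uncorrelated at lags of three or more. The variables $\mathbb E[\Phi_n\mid\xi_{n-2}]$ have $L^4$ norm at most $C\|v\|_{(0)}$, so point 1 applies to them.

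For point 3, formula (6) gives

$$\mu_{ji}[v]=g_i\int_0^4P_t^*\Big(\frac{vF_j}{P_t1}\Big)dt+\int_0^4P_t^*\Big(\frac{vH_{ji}}{P_t1}\Big)dt.$$

Multiplication by a $C^1$ function is bounded on $H^{-1}$. We conclude by Lemma A.1(2)–(3) and Proposition 3.2(1), whose proof does not use the present lemma. ∎

## Appendix B. Proof of Proposition 3.2

*Integral representation.* By (4),

$$\frac{F_0(t,x)}{P_t1(x)}=\mathbb E\int_L^{L+1}E_{-1}(u)\big(g_1(x)+Y_{-1,1}(u)\big)p_u(X_{-1},x)\,E_0(t)\,du.$$

Here the expectation is over the record up to event $-1$, and $O_0=(u,1,x)$ is substituted in $E_0$. Similarly, for $j\ge1$,

$$\begin{aligned}\frac{F_j(t,x)}{P_t1(x)}=\mathbb E\int_L^{L+1}\!\!\int_{\mathbb T}\int_1^2 &E_{-2}(u')\big(g_j(x')+Y_{-2,j}(u')\big)p_{u'}(X_{-2},x')\\ &\times E_{-1}(u)\big(g_1(x)+Y_{-1,1}(u)\big)p_u(x',x)\,E_0(t)\,du\,dx'\,du',\end{aligned}$$

with $O_{-1}=(u',j,x')$ substituted as well. The function $G^\gamma_{jl}/P_t1$ is the same integral with the additional factor $e^{-\gamma t}Z_{0,l}(\gamma)$.

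The variable $x$ enters only through $g_1(x)$ and $p_u(\cdot,x)$, with $u\ge1$. The variable $t$ enters only through $E_0(t)$ and $e^{-\gamma t}$. For any fixed $L\ge1$, point 1 therefore follows from Lemma A.1, (3) and the moment bounds on $\bar Z_n$.

*The past before the long gap.* Until $L$ is fixed, constants do not depend on it. For each $(j,t,x)$, normalize the integrand above to obtain a probability measure $\mathbb Q_j$. It does not depend on $\gamma$, and

$$G^\gamma_{jl}=e^{-\gamma t}F_j\,\mathbb Q_j[Z_{0,l}(\gamma)].$$

Let $\bar Z_*$ be $\bar Z_{-1}$ if $j=0$, and $\bar Z_{-2}$ otherwise. By (3) and the last inequality of Lemma A.1(1), the integrand lies between $ce^{-C\bar Z_*}$ and $C\bar Z_*^2$ times a quantity that does not depend on the record before the long gap. Hence, by Jensen's inequality,

$$\mathbb Q_j[\bar Z_*]\le C\,\frac{\mathbb E\bar Z_*^3}{\mathbb Ee^{-C\bar Z_*}}\le C.$$

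On $\mathcal C_{0,0}$ we have $Z_{0,l}=\mathbf 1_{\{l=1\}}+e^{-\gamma\Delta_0}Z_{-1,l}$. On $\mathcal C_{0,j}$ with $j\ge1$ we have

$$Z_{0,l}=\mathbf 1_{\{l=1\}}+\mathbf 1_{\{l=j\}}e^{-\gamma\Delta_0}+e^{-\gamma(\Delta_0+\Delta_{-1})}Z_{-2,l}.$$

Consequently,

$$F_0G^\gamma_{jl}-F_jG^\gamma_{0l}=F_0F_j\Big(\mathbf 1_{\{l=j\}}\,\mathbb Q_j\big[e^{-\gamma(t+\Delta_0)}\big]+\epsilon_{jl}\Big),\qquad|\epsilon_{jl}|+|\partial_\gamma\epsilon_{jl}|\le Ce^{-L/(2R)}.\tag{10}$$

*Point 2.* Integrate (10) over $I_w\times\mathbb T$ and divide by the integral of $F_0F_j$. This gives

$$\frac{\Psi^w_{ji}(\theta')}{\int_{I_w}\int F_0F_j}=\alpha'_{ij}\,\phi_{jw}(\beta'_{ij})+\sum_l\alpha'_{il}\,\bar\epsilon_{jlw}(\beta'_{il}).\tag{11}$$

The functions $\bar\epsilon_{jlw}$ obey the bound in (10). The function $\phi_{jw}$ is the Laplace transform of a probability measure carried by $I_w+[1,2]$, that is, by $[1,3]$ if $w=1$ and by $[4,6]$ if $w=2$.

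Drop the index $j$. Each $\phi_w$ takes values in $[e^{-6R},1]$ and is $6$-Lipschitz. The ratio $\vartheta=\phi_2/\phi_1$ satisfies $e^{-6R}\le\vartheta\le1$ and $(\log\vartheta)'\le-1$.

For numbers $z,z'\ge0$, let $\mathcal E=\sum_w|z'\phi_w(\gamma')-z\phi_w(\gamma)|$. Then

$$z\phi_1(\gamma)\,|\vartheta(\gamma')-\vartheta(\gamma)|\le\vartheta(\gamma')\,|z\phi_1(\gamma)-z'\phi_1(\gamma')|+|z'\phi_2(\gamma')-z\phi_2(\gamma)|\le\mathcal E.$$

So $z|\gamma'-\gamma|\le C\mathcal E$, and then $|z'-z|\,\phi_1(\gamma')\le\mathcal E+6z|\gamma'-\gamma|\le C\mathcal E$.

Between $\theta$ and $\theta'$, the leading terms of (11) therefore vary in total by at least $c\,\mathfrak d(\theta',\theta)$. The remainders vary by at most $Ce^{-L/(2R)}\mathfrak d(\theta',\theta)$, and are absorbed for $L$ large. Once $L$ is fixed, the denominators in (11) are bounded below, which proves point 2.

*Point 3.* If $\alpha_{ij}\ge|\alpha|/2$ and $t\le1$, formula (10) gives

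$$D_{ji}\ge F_0F_j\,|\alpha|\big(\tfrac12e^{-3R}-Ce^{-L/(2R)}\big).$$

Fix $L$ large enough for point 2 and for the last factor to be positive. Then $D_{ji}\ge c|\alpha|$. For all $i,j$, point 1 gives $\|D_{ji}(t,\cdot)\|_{C^s}\le C|\alpha|$. Since $\kappa_{ji}=\int_0^1P_t^*(D_{ji}/P_t1)\,dt$, Lemma A.1(2) completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

The number of immigrants in $[0,T]$ dominates a Poisson variable with mean $T/R\ge20\nu$. At least $10\nu$ events are thus recorded with probability tending to one.

The three blocks use segments of the record that start after index $\nu$ and are separated by at least $\nu$ indices. By Proposition 2.5, at a total variation cost of $Ce^{-c\nu}$, we may assume that these segments are independent and stationary. Put

$$\tau=J^{-s-1}=(J^m/\nu)^{1/2}.$$

### C.1. The weights

Fix $t\le4$ and a frequency $|k|\le J$. Split the corresponding Fourier coefficient of $\hat G^\gamma_{jl}(t,\cdot)-G^\gamma_{jl}(t,\cdot)$ according to the lag $\ell=n-n'$ in $Z_{n,l}$. This gives centered averages $e_\ell(\gamma)$ for $0\le\ell\le\nu$, and a truncation bias at most $Ce^{-c\sqrt\nu}$.

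By (5) and Lemma A.2(1), both $e_\ell(\gamma)$ and $\partial_\gamma e_\ell(\gamma)$ have $L^2(\mathbb P)$ norm at most $C\sqrt{\ell+1}\,e^{-c\sqrt\ell}\nu^{-1/2}$. Moreover,

$$\sup_\gamma|e_\ell(\gamma)|\le|e_\ell(R)|+\int_{1/R}^R|\partial_\gamma e_\ell|\,d\gamma.$$

Summing the norms over $\ell$, and then the squares over $k$, we obtain

$$\mathbb E\sup_\gamma\|\hat G^\gamma_{jl}(t,\cdot)-\Pi_JG^\gamma_{jl}(t,\cdot)\|_2^2\le C\tau^2.$$

For $f$ bounded in $C^s$, Jackson's inequality gives $\|f-\Pi_Jf\|_2\le CJ^{-s}$, and hence $\|f-\Pi_Jf\|_{H^{-1}}\le C\tau$. Therefore

$$\sup_\gamma\|\hat G^\gamma_{jl}-G^\gamma_{jl}\|_{(0)}=O_P(J^{-s}),\qquad\sup_\gamma\|\hat G^\gamma_{jl}-G^\gamma_{jl}\|_{(-1)}=O_P(\tau).\tag{12}$$

The same bounds hold for $\hat F_j-F_j$. The first one also holds in $L^2(\mathbb T)$ at $t=0$.

### C.2. The kernel

Expand the products in $\hat\Psi^w_{ji}-\Psi^w_{ji}$. The linear terms are $O_P(\tau)$, by (12) and the duality between $H^{-1}$ and $H^1$. The quadratic terms are $O_P(J^{-2s})$. Hence $\sup_{\theta'}|\hat\Psi^w_{ji}-\Psi^w_{ji}|=O_P(\tau)$.

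Conditionally on the first block, Lemma A.2(2)–(3) and (9) give

$$\hat\psi^w_{ji}=\Psi^w_{ji}(\theta)+O_P(\tau+\nu^{-1/2}).$$

By the definition of $\hat\theta$, we deduce that $\Psi^w_{ji}(\hat\theta)-\Psi^w_{ji}(\theta)=O_P(\tau)$. Proposition 3.2(2) yields $\mathfrak d(\hat\theta,\theta)=O_P(\tau)$, which is the second claim of the theorem.

By Proposition 3.2(1), $|H^{\hat\theta}_{ji}-H_{ji}|\le C\mathfrak d(\hat\theta,\theta)$. The bounds (12), including the one at $t=0$, thus extend to $\hat H_{ji}-H_{ji}$.

### C.3. The baselines

Since $\tau=o(1/J)$, we may work on the event where $\max_{i,j}|\hat\alpha_{ij}-\alpha_{ij}|\le1/(8J)$. For numbers $f\in[0,R]$ and $v\ge v_0>0$, distinguishing whether $\hat v\ge v_0/2$ shows that

$$\big|[\hat u/\hat v]-f\big|\le\frac C{v_0}\big(|\hat u-fv|+|\hat v-v|\big).\tag{13}$$

*Case $|\hat\alpha|\ge1/J$.* Here $|\alpha|\ge7/(8J)$, $|\hat\alpha|\asymp|\alpha|$ and $\alpha_{i_*j}\ge|\alpha|/2$. It follows that

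$$\hat J^{-s}\asymp r_T(\alpha),\qquad(\hat J^m/\nu)^{1/2}=|\hat\alpha|\hat J^{-s}.$$

Since $\hat J\ge J$, we also have $\tau\le(\hat J^m/\nu)^{1/2}$.

Condition on the first two blocks, which fixes $i_*$, $j$, $\hat J$ and the weights. The $L^2$ errors of $\hat\kappa_{ji}$ and $\hat A_{jii'}$ have three parts:

- the truncation error is at most $C|\alpha|\hat J^{-s}$, by Proposition 3.2(3) and (9);
- the error due to the weights is $O_P(\tau)$, by Lemma A.2(3) and (12);
- the sampling error is $O_P((\hat J^m/\nu)^{1/2})$, by Lemma A.2(2).

All three are $O_P(|\alpha|\,r_T(\alpha))$. As $\kappa_{ji_*}\ge c|\alpha|$, formulas (9) and (13) give $\|\hat g_{i_*}-g_{i_*}\|_2=O_P(r_T(\alpha))$. For $i\ne i_*$,

$$|\hat g_{i_*}\hat\kappa_{ji}-g_{i_*}\kappa_{ji}|\le R\,|\hat\kappa_{ji}-\kappa_{ji}|+C|\alpha|\,|\hat g_{i_*}-g_{i_*}|.$$

A second application of (9) and (13) gives the same rate for $\hat g_i$.

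*Case $|\hat\alpha|<1/J$.* Here $|\alpha|\le2/J$, so $r_T(\alpha)\asymp J^{-s}$. By (6),

$$f_i(t,x):=\int\mu_{0i}(t,x,y)\,dy=\frac{F_0}{P_t1}\,P_tg_i+H_{0i}.$$

In particular $f_i(0,\cdot)=g_iF_0(0,\cdot)+H_{0i}(0,\cdot)$. By Lemma A.1(2) and Proposition 3.2(1), the function $f_i$ is bounded in $C^{s/2}$ as a function of $t$, and $f_i(0,\cdot)$ is bounded in $C^s$. As an estimator of $f_i(0,\cdot)$, the function $\hat f_i$ therefore has $L^2$ bias $O(J^{-s})$.

Apply Lemma A.2(2) to the total mass, with $v(t,x)$ equal to $J^2U(J^2t)$ times a Fourier mode in $x$. Each coefficient of $\hat f_i$ has variance at most $CJ^2/\nu$, so the integrated variance is at most $CJ^{m+2}/\nu=CJ^{-2s}$. We conclude with (12) at $t=0$ and (13). ∎

## Appendix D. Proof of Theorem 4.2

### D.1. The alternatives

Write $\nabla^2$ for the Laplacian. Fix a nonzero $\varphi\in C_c^\infty((0,1)^m)$, a small constant $\varepsilon>0$ and an integer $M\ge8$. Put $\delta=\varepsilon M^{-s}$. For an array $\omega$ of zeros and ones indexed by $z\in\{0,\dots,M-1\}^m$, define periodic functions by

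$$\chi(x)=\delta M^{-2}\sum_z\omega_z\,\varphi(Mx-z),\qquad\eta=\nabla^2\chi,\qquad\rho=1+\eta.$$

They satisfy $\|\chi\|_\infty\le C\delta M^{-2}$, $\|\eta\|_\infty\le C\delta$ and $\|\eta\|_{C^s}\le C\varepsilon$. Take

$$b=0,\qquad a=\rho^{-1}\mathrm{Id},\qquad g_1=\dots=g_d=\rho^{-1},\qquad X(0)=0.$$

These models are admissible for small $\varepsilon$. By the Varshamov–Gilbert lemma [16, Lemma 2.9], there are at least $2^{M^m/8}$ arrays $\omega$ whose baselines are pairwise at $L^2$ distance at least $c\delta$.

We lift $X$ to $\mathbb R^m$ and reveal the lifted positions at the events, which can only help the statistician. The killed semigroup then has kernel $k_t(x,y)\rho(y)$, where $k_t$ is symmetric and solves, in each variable,

$$\rho\,\partial_tk=(\nabla^2-d)\,k.\tag{14}$$

For $\omega=0$ it equals $k^0_t=(4\pi t)^{-m/2}e^{-\Lambda}$, where $\Lambda=td+|x-y|^2/(4t)$. The density (4) becomes

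$$E_n(t)\,\big(1+\rho(y)Y_{n,i}(t)\big)\,k_t(X_n,y).\tag{15}$$

### D.2. A heat kernel estimate

**Lemma D.1.** For small $\varepsilon$ and all $x$,

$$\int_0^\infty\!\!\int_{\mathbb R^m}\frac{(k_t-k^0_t)^2}{k^0_t}(x,y)\,dy\,dt\le C\delta^2M^{-2}.$$

*Proof.* Let $\Gamma_t(x,y)=t^{-m/2}e^{-3\Lambda/4}$. It satisfies $\int\Gamma_u(x,z)\Gamma_{t-u}(z,y)\,dz=C\,\Gamma_t(x,y)$.

*Step 1: Gaussian bounds.* We show that both $k$ and $k^0$ satisfy

$$|\partial_t^\ell k_t|\le Ct^{-\ell}\,\Gamma_t\quad(\ell\le2),\qquad|\nabla\partial_t^\ell k_t|\le Ct^{-\ell-1/2}\,\Gamma_t\quad(\ell\le1).\tag{16}$$

The form $\int|\nabla f|^2dx$ on $L^2(\rho\,dx)$ satisfies Nash's inequality uniformly in $\omega$ and $M$. By [17, Theorem 3.25], for every $\zeta\in(0,1]$ its heat kernel is at most

$$C_\zeta\,t^{-m/2}\exp\Big(-\frac{(\min\rho)\,|x-y|^2}{4(1+\zeta)t}\Big).$$

Killing multiplies this bound by $e^{-td/\max\rho}$. For small $\varepsilon$ and $\zeta$, we obtain $k_t\le Ct^{-m/2}e^{-0.95\Lambda}$.

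For every $\ell$, the spectral theorem gives

$$|\partial_t^\ell k_t(x,y)|\le C_\ell\, t^{-\ell}\big(k_{t/2}(x,x)\,k_{t/2}(y,y)\big)^{1/2}\le C_\ell'\, t^{-\ell-m/2}.$$

Apply the interpolation inequality

$$\|f^{(\ell)}\|_\infty\le C\big(\|f\|_\infty^{1-\ell/100}\|f^{(100)}\|_\infty^{\ell/100}+\|f\|_\infty\big)$$

to $f(u)=k_{ut}(x,y)$ on $[1,1.01]$. It yields $|\partial_t^\ell k_t|\le Ct^{-\ell-m/2}e^{-0.9\Lambda}$ for $\ell\le2$.

At the center of a ball of radius $\sqrt t$, the interior gradient estimate [18, Section 3.4] reads

$$|\nabla f|\le C\big(t^{-1/2}\sup|f|+t^{1/2}\sup|\nabla^2f|\big).$$

Together with (14), it gives the second part of (16). The factor $1+t$ and the supremum over the ball are absorbed by lowering $0.9$ to $3/4$.

*Step 2: a Duhamel formula.* Fix $x,y$. Inside the Lebesgue pairing $\langle\cdot,\cdot\rangle$, write $k_u=k_u(x,\cdot)$ and $k^0_u=k^0_u(\cdot,y)$. Dots denote time derivatives. By (14),

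$$\frac d{du}\langle\rho k_u,k^0_{t-u}\rangle=-\langle\eta,k_u\dot k^0_{t-u}\rangle,\qquad\frac d{du}\langle k_{t-u},k^0_u\rangle=\langle\eta,k^0_u\dot k_{t-u}\rangle.$$

As $u\to0$, the two differentiated quantities tend to $k^0_t(x,y)$ and $k_t(x,y)$ respectively. Integrating over $(0,t/2)$ and subtracting gives

$$(k^0_t-k_t)(x,y)=\langle\eta,k_{t/2}k^0_{t/2}\rangle+\int_0^{t/2}\langle\eta,k_u\dot k^0_{t-u}\rangle\,du+\int_0^{t/2}\langle\eta,k^0_u\dot k_{t-u}\rangle\,du.\tag{17}$$

By (16), it follows that $|k_t-k^0_t|\le C\delta\,\Gamma_t$.

*Step 3: using the oscillation of $\eta$.* Since $\eta=\nabla^2\chi$,

$$\langle\eta,vw\rangle=\langle\chi,\ w\nabla^2v+2\nabla v\cdot\nabla w+v\nabla^2w\rangle.$$

By (14) and (16), the first term of (17) is at most $C\|\chi\|_\infty(1+1/t)\Gamma_t$.

In each integral of (17), let $v_u$ be the factor at time $u$ and $w_{t-u}$ the other factor. Then $\nabla^2v_u=\tilde\rho\,\dot v_u+d\,v_u$, with $\tilde\rho=\rho$ or $\tilde\rho=1$. We integrate the term containing $\dot v_u$ by parts, as an improper integral at $0$:

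$$\int_0^{t/2}\langle\chi\tilde\rho,\dot v_uw_{t-u}\rangle\,du=\Big[\langle\chi\tilde\rho,v_uw_{t-u}\rangle\Big]_{0+}^{t/2}+\int_0^{t/2}\langle\chi\tilde\rho,v_u\dot w_{t-u}\rangle\,du.$$

By (16), this is at most $C\|\chi\|_\infty t^{-1}\Gamma_t$ in absolute value. The other terms are at most

$$C\|\chi\|_\infty\Gamma_t\int_0^{t/2}\big(t^{-1}+u^{-1/2}t^{-3/2}+t^{-2}\big)\,du\le C\|\chi\|_\infty(1+1/t)\,\Gamma_t.$$

Combining these bounds with Step 2,

$$|k_t-k^0_t|\le C\delta\,(1+t)\min\{1,(M^2t)^{-1}\}\,\Gamma_t.$$

Finally, $\int\Gamma_t^2/k^0_t\,dy=Ce^{-td/2}$ and $\int_0^\infty\min\{1,(M^2t)^{-2}\}\,dt=2M^{-2}$. ∎

### D.3. End of the proof

Fix a recorded past. The factors $E_n$ and $Y_{n,i}$ in (15) are the same under $\omega$ and under $0$, and

$$(1+\rho Y_{n,i})\,k_t-(1+Y_{n,i})\,k^0_t=(1+\rho Y_{n,i})(k_t-k^0_t)+Y_{n,i}\,\eta\,k^0_t.$$

By (3) and Lemma D.1, the $\chi^2$ divergence between the two conditional laws of $O_{n+1}$ is at most

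$$C(1+\bar Z_n)^2\,\delta^2\big(M^{-2}+|\alpha|^2\big).$$

It dominates the Kullback–Leibler divergence. By the chain rule and Proposition 2.5, the laws of the first $n_T$ events satisfy

$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_0)\le C\,n_T\,\varepsilon^2M^{-2s}\big(M^{-2}+|\alpha|^2\big).$$

The mean cluster sizes are bounded, so the expected number of events in $[0,T]$ is at most $C_1T$ for a constant $C_1$. Take

$$n_T=\lceil4C_1T\rceil,\qquad M=\Big\lceil\max\big\{T^{1/(2s+m+2)},\,(|\alpha|^2T)^{1/(2s+m)}\big\}\Big\rceil.$$

The divergence is then at most $C\varepsilon^2M^m$, and $\delta\asymp\varepsilon\,r_T(\alpha)$.

For $\varepsilon$ small and $T$ large, Fano's inequality [16, Section 2.7.1] shows that any estimator based on the first $n_T$ events errs by at least $c\delta$ with probability at least $3/4$ under some $\omega$. By Markov's inequality, the data on $[0,T]$ coincide with a function of these events except with probability at most $1/4$. This proves the first statement.

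For continuous tracking, take $a=\mathrm{Id}$, $b=0$ and $g_i=1+\eta$, so that the law of $X$ does not depend on $\omega$. Let $\lambda_i^0\ge1$ be the intensity for $\omega=0$. The Kullback–Leibler divergence on $[0,T]$ is

$$\mathbb E_\omega\sum_i\int_0^T\Big(\lambda_i\log\frac{\lambda_i}{\lambda_i^0}-\lambda_i+\lambda_i^0\Big)dt\le\mathbb E_\omega\sum_i\int_0^T\frac{\eta(X(t))^2}{\lambda^0_i(t)}\,dt\le CT\delta^2.$$

Fano's inequality with $M=\lceil T^{1/(2s+m)}\rceil$ gives the second statement. ∎
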